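\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Oracle properties beyond the root-$n$ rate by penalized asymmetric $L_q$-norm in a high-dimensional model with grouped variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the selection of groups of explanatory variables by the adaptive group LASSO with asymmetric $L_q$ loss, $q>1$. The oracle properties of this estimator have been studied for a fixed asymmetry index, with rate $n^{1/2}$. We prove them for an index which may tend to zero and for a number $p$ of groups which may be much larger than $n$. If the errors have a lower endpoint, near which their density behaves like $x^{\alpha-1}$ with $0<\alpha<2$, the estimator is asymptotically normal at a rate faster than $n^{1/2}$. It finds the $s$ relevant groups when their norms are of larger order than $s^{-1/2}(s\log(p\vee n)/n)^{1/\alpha}$. This holds for a class of sub-Gaussian designs and, if $s$ is bounded, for bounded deterministic designs. Lower bounds show that this threshold is optimal when $\log(p/s)$ has the order of $\log(p\vee n)$, and that the rate of the Gaussian limit is optimal up to a logarithmic factor. Away from the endpoint, the oracle properties need only a moment condition on the errors.
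\end{abstract}

\section{Introduction}

In a regression model with many groups of explanatory variables, one would like to identify the relevant groups and to estimate their coefficients as precisely as if these groups were known. These are the oracle properties. They were proved for the adaptive LASSO by Zou (2006) and for its grouped version by Wang and Leng (2008). For asymmetric errors, Liao et al.\ (2019) and Ciuperca (2021) use the expectile loss, and Hu et al.\ (2021) the asymmetric $L_q$ loss. Models with more variables than observations are treated by Gu and Zou (2016) and Man et al.\ (2024), groups by Ouhourane et al.\ (2024), and distributed data by Atanane et al.\ (2026).

Our starting point is the paper of Alcaraz and Ciuperca (2022). Their Theorems 4.2, 4.3 and 4.5 state the oracle properties of the adaptive group LASSO $L_q$-estimator when there are at most $n$ parameters, the relevant groups have norms bounded away from zero, and the errors have a moment of order $2q$. In all the above work on asymmetric losses the index $\tau$ is fixed. The limit laws have the normalization $n^{1/2}$, and the signals selected are at least of order $n^{-1/2}$. For Gaussian errors this cannot be improved (Wainwright, 2009).

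Many asymmetric laws, such as the exponential, chi-square and Pareto laws, have a finite endpoint which carries much more information. In fixed dimension this was exploited by Smith (1994) and, with regression quantiles of vanishing level, by Chernozhukov (2005). Without covariates, Daouia et al.\ (2022) study expectiles near an endpoint, and Kao et al.\ (2024) obtain fast rates by letting $q$ grow. In high dimension, the closest result known to us is that of Yi and Neykov (2024): for uniform errors, a penalized $L_\infty$ loss can have a much smaller estimation error than the LASSO. Tang et al.\ (2024) bound the error of penalized extreme regression quantiles for heavy tails, where the rates are slower than usual.

The present paper proves the oracle properties of the adaptive group LASSO $L_q$-estimator with $\tau$ either fixed or tending to zero. The index then becomes a tuning parameter which improves the order of both properties. Take for example $s$ relevant groups among $p\ge n$, with a Gaussian design. The smallest signal selected passes from $(\log p/n)^{1/2}$ to
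\[
\frac{s^{1/2}\log p}{n}\quad\text{for exponential or Pareto errors},\qquad
\frac{s^{3/2}(\log p)^2}{n^2}\quad\text{for $\chi^2(1)$ errors},
\]
and the estimator keeps a Gaussian limit. If $s\le p^{1-\epsilon}$ for some $\epsilon>0$, no method selects signals of smaller order. The moment of order $2q$ is replaced by one of order $2q-2$, or less.

Several tools are borrowed. A group LASSO pilot estimator is used by Wei and Huang (2010). Its iteration and the contraction argument follow Zhang (2013), with a localization as in Fan et al.\ (2018). Leaving out an observation or a predictor is the idea of El Karoui et al.\ (2013). The curvature bound uses the small-ball method of Mendelson (2015), and the mutual information is bounded as in Yang and Barron (1999).

Section \ref{S2} presents the model. Section \ref{S3} defines the estimator and gives its oracle properties, first for a deterministic design and then for a random one. Section \ref{S4} chooses the index and gives the lower bounds. All proofs are in Section \ref{S5}.

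\section{Model and notations}\label{S2}

The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. We write $u_n\ll v_n$ if $u_n/v_n\to0$, and $u_n\asymp v_n$ if $c\le u_n/v_n\le C$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

We consider the model
\begin{equation}\label{model}
Y_i=\sum_{j=1}^pX_{ij}^\top\beta_j^0+\varepsilon_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $X_{ij},\beta^0_j\in\R^{d_j}$ and the group sizes $d_j$ are bounded by a constant. Let
\[
\cA=\{j:\beta_j^0\ne0\},\quad s=|\cA|\ge1,\quad r^0=\sum_{j\in\cA}d_j,\quad h_0=\min_{j\in\cA}\|\beta_j^0\|,\quad \ell=\log(p\vee n).
\]
All these quantities may depend on $n$. A set of groups used as a subscript selects the corresponding coordinates.

The errors are not centred, so we fit an intercept, which forms the group $0$. Put $Z_{i0}=1$, $Z_{ij}=X_{ij}$ for $j\ge1$, $Z_i=(Z_{i0},\dots,Z_{ip})$ and $\cS=\cA\cup\{0\}$. For $\theta=(\theta_0,\dots,\theta_p)$ define
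\[
\cC=\Big\{\theta:\sum_{j=0}^p\|\theta_j\|\le7\sqrt s\,\|\theta\|\Big\},\qquad
\cE=\{\theta:\theta_j=0\text{ for }j\notin\cS\}\subset\cC .
\]

\section{Adaptive group LASSO $L_q$-estimator with varying index}\label{S3}

Let $q>1$ be fixed, $\nu=\min(q-1,1)$ and $\tau=\tau_n\in(0,1)$. The loss, its normalized derivative and the empirical loss are
\[
\rho_\tau(x)=|\tau-\ind_{x<0}|\,|x|^q,\qquad \psi=\rho_\tau'/q,\qquad
\mathcal G_n(m,\beta)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-m-X_i^\top\beta).
\]
We first build a pilot estimator. Given $\widetilde\lambda_n,a_n>0$, set $\cT_0=\emptyset$ and, for $k=1,\dots,k_n$,
\begin{equation}\label{pilot}
(\widetilde m^{(k)},\widetilde\beta^{(k)})\in\argmin_{m,\beta}\Big\{\mathcal G_n(m,\beta)+\widetilde\lambda_n\sum_{j\notin\cT_{k-1}}\|\beta_j\|\Big\},\qquad
\cT_k=\{j:\|\widetilde\beta_j^{(k)}\|>a_n\}.
\end{equation}
The pilot is $\widetilde\beta=\widetilde\beta^{(k_n)}$. For $k_n=1$ it is the group LASSO. Given $\lambda_n>0$ and $\gamma=\gamma_n>0$, the adaptive group LASSO $L_q$-estimator is
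\begin{equation}\label{est}
(\widehat m,\widehat\beta)\in\argmin_{m,\beta}\Big\{\mathcal G_n(m,\beta)+\lambda_n\sum_{j=1}^p\|\widetilde\beta_j\|^{-\gamma}\|\beta_j\|\Big\},
\end{equation}
where an infinite weight forces $\beta_j=0$. Let $\widehat\cA_n=\{j:\widehat\beta_j\neq0\}$. The oracle estimator $(m^o,\beta^o)$ minimizes $\mathcal G_n$ under $\beta_{\cA^c}=0$. All these problems are convex, and the results hold for any choice of the minimizers.

\begin{remark}\label{R1}
Criterion \eqref{est} is that of Alcaraz and Ciuperca (2022), with an intercept and another pilot. They use the unpenalized estimator, and their Lemma 4.1 asserts its $L_1$-consistency up to $p$ of order $n$. This cannot hold in general. For $q=2$, $\tau=1/2$, standard Gaussian errors and an $n\times n$ Hadamard design, the estimation error has law $\mathcal N(0,I_n/n)$, so its $L_1$-norm is of order $n^{1/2}$. We use none of their results.
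\end{remark}

The errors satisfy the following assumption.
\begin{description}
\item[(A1)] The $\varepsilon_i$ are i.i.d.\ copies of a variable $\varepsilon$, whose law does not depend on $n$, with $\E|\varepsilon|^{2q-2}<\infty$. Let $m_n$ be the unique solution of $\E\psi(\varepsilon-m_n)=0$. One of the following cases holds.
\begin{description}
\item[(a)] $\tau$ is fixed and $\varepsilon$ has a bounded density in a neighbourhood of $m_n$. We then set $t_n=1$ and $N=n$.
\item[(b)] $\tau\to0$, $\varepsilon\ge x_*$ almost surely, and on some interval $[x_*,x_*+x_0)$ the law of $\varepsilon$ has a density with $f(x_*+x)\asymp x^{\alpha-1}$, $\alpha>0$. We then set $t_n=\tau^{1/(\alpha+q-1)}$ and $N=nt_n^\alpha$.
\end{description}
\end{description}
Case (a) weakens assumption (A1q) of Alcaraz and Ciuperca (2022). In case (b) the endpoint $x_*$ is unknown, $t_n$ is the order of $m_n-x_*$, and $N$ is the order of the number of errors below $m_n$. Thus $N$ acts as an effective sample size. By Lemma \ref{L1} below,
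\begin{equation}\label{Vn}
V_n:=\frac{\E\psi(\varepsilon-m_n)^2}{(\E\psi'(\varepsilon-m_n))^2}\qquad\text{satisfies}\qquad \sqrt{V_n/n}\asymp t_nN^{-1/2}.
\end{equation}
In case (b) this gives $V_n\asymp t_n^{2-\alpha}$, which tends to zero if $\alpha<2$.

For both types of design, the penalty on the relevant groups has to satisfy
\begin{equation}\label{C0}
\lambda_n(h_0/2)^{-\gamma}\ll\tau(sN)^{-1/2}.
\end{equation}

\subsection{Case of a deterministic design}

\begin{description}
\item[(A2)] The design is deterministic, $\max_i\|X_i\|_\infty\le C_0$, and $c_0\|\theta\|^2\le n^{-1}\sum_i(Z_i^\top\theta)^2\le C_0\|\theta\|^2$ for all $\theta\in\cC$, with constants $c_0,C_0>0$.
\end{description}
These are the design conditions of Alcaraz and Ciuperca (2022), with the eigenvalue bounds required only on $\cC$. This allows $p\gg n$. Let $\Upsilon_n=n^{-1}\sum_iZ_{i\cS}Z_{i\cS}^\top$. The tuning conditions are
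\begin{equation}\label{C1}
\sqrt{\frac\ell N}\ll\frac{\widetilde\lambda_n}{\tau}\ll\frac1s,\qquad
t_n\sqrt s\,\frac{\widetilde\lambda_n}\tau\ll a_n\le\frac{h_0}4,\qquad
\lambda_na_n^{-\gamma}\gg\tau\sqrt{\frac{s+\ell}N}.
\end{equation}

\begin{theorem}\label{T1}
Assume (A1), (A2), $s^2\ell\ll N$, \eqref{C0} and \eqref{C1}, and take $k_n=1$. Then:

(i) $\PP[\widehat\cA_n=\cA]\to1$ and $|\widehat m-m^o|+\|\widehat\beta-\beta^o\|=o_\PP(t_nN^{-1/2})$.

(ii) If also $s^{1+2\nu}\ll N^\nu$, then for all deterministic unit vectors $u\in\R^{r^0+1}$,
\[
\sqrt{n/V_n}\;(u^\top\Upsilon_n^{-1}u)^{-1/2}\,u^\top\big(\widehat m-m_n,\,(\widehat\beta-\beta^0)_\cA\big)\law\mathcal N(0,1).
\]
\end{theorem}

Given $s^2\ell\ll N$, the tuning conditions can be met whenever $h_0\gg t_n(s\ell/N)^{1/2}$. It suffices to take
\begin{equation}\label{choice}
\widetilde\lambda_n=M_n\tau\sqrt{\ell/N},\qquad a_n=h_0/4,\qquad \gamma=\log_2n,\qquad \lambda_n=\tau a_n^\gamma,
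\end{equation}
with $M_n\to\infty$ slowly enough.

\begin{remark}
If $m_n=0$ is known, the intercept can be deleted from the estimator and from (A2), with the same proof. Consider the setting of Theorem 4.2 of Alcaraz and Ciuperca (2022): $\tau$ is fixed, $h_0$ is bounded below and $p=O(n^c)$ with $c<1/2$. There the tuning conditions can be met with $a_n=n^{-1/4}$ and $\gamma=2$. Part (i) covers this whole range and transfers to $\widehat\beta$ any limit law of the oracle. The condition in (ii), which is $s^3\ll N$ for $q\ge2$, restricts $s$ more than their Theorem 4.3 does. It is not needed in the next subsection.
\end{remark}

\subsection{Case of a random design}

\begin{description}
\item[(A3)] The $X_i$ are i.i.d., independent of the errors and centred. Their covariance matrix $\Sigma$ has eigenvalues at least $c_0>0$, and $\E\exp(u^\top X_i)\le\exp(C_0\|u\|^2)$ for all $u$. For every $j$ there is a matrix $\Gamma_j$ such that $W_{ij}=X_{ij}-\Gamma_jX_{i,\cA\setminus\{j\}}$ satisfies
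$\E[\exp(u^\top W_{ij})\mid X_{i,\cA\setminus\{j\}}]\le\exp(C_0\|u\|^2)$ for all $u$.
\item[(A4)] The law of $\Sigma_\cA^{-1/2}X_{i\cA}$ is invariant under permutations and sign changes of the coordinates. Here $\Sigma_\cA$ is the covariance matrix of $X_{i\cA}$.
\end{description}
Both assumptions hold for centred Gaussian designs with eigenvalues bounded away from $0$ and $\infty$, and for designs with i.i.d.\ symmetric, bounded, nondegenerate entries. Assumption (A3) also holds for independent, centred, uniformly bounded groups with covariance bounded below. The tuning conditions are now
\begin{equation}\label{C2}
\sqrt{\frac\ell N}\ll\frac{\widetilde\lambda_n}{\tau}\ll\frac1{\sqrt s},\qquad
t_n\frac{\widetilde\lambda_n}\tau\ll a_n\le\frac{h_0}4 .
\end{equation}

\begin{theorem}\label{T2}
Assume (A1), (A3), $s\ell\ll N$, \eqref{C0} and \eqref{C2}, and take $k_n=\lfloor\log_2n\rfloor+2$. Then:

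(i) $\PP[\widetilde\beta=\beta^o]\to1$, $\PP[\widehat\cA_n=\cA]\to1$ and $\|\widehat\beta-\beta^o\|=o_\PP(t_nN^{-1/2})$.

(ii) If (A4) also holds, then for all deterministic unit vectors $u\in\R^{r^0}$,
\[
\sqrt{n/V_n}\;(u^\top\Sigma_\cA^{-1}u)^{-1/2}\,u^\top(\widehat\beta-\beta^0)_\cA\law\mathcal N(0,1).
\]
\end{theorem}

Given $s\ell\ll N$, the choice \eqref{choice} is admissible here whenever $h_0\gg t_n(\ell/N)^{1/2}$.

A small index also damps the upper tail of the errors. The Gaussian limit can therefore survive when $\psi(\varepsilon-m_n)$ has infinite variance.

\begin{remark}\label{R3}
In case (A1)(b), suppose only that $\E|\varepsilon|^{w(q-1)}<\infty$ for some $w\in(1,2)$, and that $N=O(n^{2-2/w})$. Then Theorems \ref{T1} and \ref{T2} remain true, with $m_n$ and $V_n$ computed from the law of $\min(\varepsilon,\,x_*+n^{1/(w(q-1))})$.
\end{remark}

\section{Choice of the index and optimality}\label{S4}

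In this section the errors are as in (A1)(b), with $0<\alpha<2$. The standard error \eqref{Vn} is of order $n^{-1/\alpha}N^{1/\alpha-1/2}$, so $N$ should be as small as the theorems allow. Define
\[
h_n^*=s^{-1/2}(s\ell/n)^{1/\alpha}.
\]

\begin{theorem}\label{T3}
Suppose that $s\ell\ll n$ and $h_0\gg h_n^*$. Assume either (A3), or (A2) with $s$ bounded. Take $\tau=(M_ns\ell/n)^{(\alpha+q-1)/\alpha}$ and the parameters \eqref{choice}, with $M_n\to\infty$ slowly enough and $k_n$ as in the corresponding theorem. Then $\PP[\widehat\cA_n=\cA]\to1$. The Gaussian limit of that theorem holds, under (A4) in the random case, with
\[
\sqrt{V_n/n}\asymp(M_n\ell)^{1/\alpha-1/2}\,s^{-1/2}(s/n)^{1/\alpha}\ll n^{-1/2}.
\]
\end{theorem}

For the lower bounds, we need that the density has no stronger singularity elsewhere.
\begin{description}
\item[(A5)] $\varepsilon$ has a density $f$ and $\int(\sqrt{f(y+v)}-\sqrt{f(y)})^2dy\le C|v|^\alpha$ for all $v\in\R$.
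\end{description}
This holds for the Gamma and Weibull laws of shape $\alpha<2$, and for the Pareto laws with $\alpha=1$. Indeed, after translating to $x_*=0$, for $0<v<1$ the integral is at most $2\PP[\varepsilon\le2v]+v^2\int_v^\infty((\sqrt f)')^2=O(v^\alpha)$.

Let $\Theta(s,h)$ be the set of vectors $\beta$ with exactly $s$ nonzero groups, each of norm at least $h$. Let $\Theta_0(s,h)$ be its subset where these are the first $s$ groups.

\begin{theorem}\label{T4}
Assume (A5). Let the design be deterministic or independent of the errors, with uniformly bounded third absolute moments of its entries. The procedures below may depend on $f$, $s$ and $h$.

(i) If $p\to\infty$, $s\le p/2$ and $h\ll s^{-1/2}(s\log(p/s)/n)^{1/\alpha}$, then every selector $\check\cA$ satisfies
\[
\inf_{\beta^0\in\Theta(s,h)}\PP[\check\cA=\cA]\to0 .
\]

(ii) If $h\ll s^{-1/2}(s/n)^{1/\alpha}$, then every estimator $\check\beta$ satisfies
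\[
\limsup_{n}\ \min_{j\le s}\ \inf_{\beta^0\in\Theta_0(s,h)}\PP\big[\|\check\beta_j-\beta_j^0\|<h\big]\le1/2 .
\]
\end{theorem}

Thus, in the setting of Theorem \ref{T3} with (A5) and $\log(p/s)\asymp\ell$, the threshold for selection is $h_n^*$. The estimator \eqref{est} succeeds if $h_0\gg h_n^*$, and every method fails if $h_0\ll h_n^*$. By (ii), its standard error is within the factor $(M_n\ell)^{1/\alpha-1/2}$ of the best possible, even when $\cA$ is known.

\begin{remark}
Two questions remain open. Our tuning depends on $\alpha$, $s$ and $h_0$, and we give no data-driven choice. Moreover, under (A2) with $s\to\infty$ and $s^2\ell\ll n$, Theorem \ref{T1} requires $h_0\gg s^{1/\alpha}h_n^*$, which does not match the lower bound.
\end{remark}

\section{Proofs}\label{S5}

\subsection{Preliminary results}

Put $\pi_n=N/n$ and $\eta_n=(s/N)^{1/2}$. In both cases of (A1), $\pi_nt_n^{q-1}\asymp\tau$.

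Let $e_i$ be independent random signs, independent of the data. We use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) in the following form. If the triples $(\phi_i,F_i,z_i)$ are independent, $\phi_i:\R\to\R$ is $F_i$-Lipschitz and $\phi_i(0)=0$, then for every bounded set $\Theta$,
\begin{equation}\label{contr}
\E\sup_{\theta\in\Theta}\Big|\sum_i\big(\phi_i(z_i^\top\theta)-\E\phi_i(z_i^\top\theta)\big)\Big|\le4\,\E\sup_{\theta\in\Theta}\Big|\sum_ie_iF_iz_i^\top\theta\Big| .
\end{equation}
We also use that the largest absolute value of $O(np)$ sub-Gaussian variables with bounded parameters is at most $C\sqrt\ell$, in expectation and w.h.p.

\begin{lemma}\label{L1}
Under (A1), there are $t\asymp t_n$ and an interval $J$ with the following properties. Put $\zeta=(\varepsilon-m_n)/t$, $\Psi=\sup_{|v|\le1}|\psi(\zeta-v)|$, $\sigma^2=\E\psi(\zeta)^2$ and $\mu=\E\psi'(\zeta)$. For large $n$:

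(i) $\PP[\zeta\in J]\asymp\pi_n$, and $\psi'\ge c$ on $J+[-1,1]$.

(ii) $\sigma^2\asymp\mu\asymp\E\Psi^2\asymp\pi_n$, and $\lim_{M\to\infty}\limsup_n\pi_n^{-1}\E[\Psi^2\ind_{\Psi>M}]=0$.

(iii) For $|v|\le1$, $\E(\psi(\zeta+v)-\psi(\zeta-v))^2\le C\pi_n|v|^{2\nu}$ and $|\E\psi(\zeta-v)+\mu v|\le C\pi_n|v|^{1+\nu}$.
\end{lemma}

\begin{proof}
In case (a), $\varepsilon$ has no atom at $m_n$, so $\E\psi(\varepsilon-m_n)=0$ gives $\PP[\varepsilon<m_n]>0$. Fix $t$ so small that $\PP[\zeta\le-2]>0$ and $\zeta$ has a bounded density on $[-2,2]$. Take $J=[-C,-2]$ with $C$ large. Here $\Psi\le C(1+|\varepsilon|^{q-1})$.

In case (b), translate so that $x_*=0$. The equation for $m_n$ is
\[
\tau\,\E(\varepsilon-m_n)_+^{q-1}=(1-\tau)\,\E(m_n-\varepsilon)_+^{q-1}.
\]
It forces $m_n>0$, and then $m_n\to0$ because the left side tends to zero. The two sides are therefore of orders $\tau$ and $m_n^{\alpha+q-1}$, so $m_n\asymp t_n$. Take $t=m_n/4$ and $J=[-4,-2]$. Then $\zeta=\varepsilon/t-4\ge-4$ and $\PP[\zeta\in J]\asymp\PP[\zeta\le2]\asymp\pi_n$. For $\zeta>2$ we have $\Psi\le\tau(\varepsilon/t)^{q-1}$. Hence
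\[
\Psi\le C\ind_{\zeta\le2}+C\pi_n\varepsilon^{q-1}\ind_{\zeta>2},\qquad\text{where }\E\varepsilon^{q-1}\le C\text{ and }\pi_n\E\varepsilon^{2q-2}\to0 .
\]

In both cases we have obtained (i), the limit in (ii), the bound $\E\Psi+\E\Psi^2\le C\pi_n$, and a density of $\zeta$ on $[-2,2]$ which is at most $C\pi_n$. For $|x|\ge1$ we have $|\psi'(x)|+|\psi''(x)|\le C|\psi(x)|$, uniformly in $\tau$. Thus $\mu\le C\E\Psi+C\pi_n\int_{-2}^2\psi'\le C\pi_n$. The lower bounds in (ii) come from the event $\{\zeta\in J\}$.

The function $\psi$ is $\nu$-H\"older on $[-3,3]$, so
\[
|\psi(\zeta+v)-\psi(\zeta-v)|\le C|v|^\nu\ind_{|\zeta|\le2}+C|v|\Psi .
\]
This gives the first part of (iii). Next,
\[
\E|\psi'(\zeta-v)-\psi'(\zeta)|\le C|v|\,\E\Psi+C\pi_n\int_{-2}^2|\psi'(x-v)-\psi'(x)|\,dx\le C\pi_n|v|^\nu .
\]
For $q\ge2$, the last step holds because $\psi'$ has bounded variation on $[-3,3]$. For $q<2$, the region $|x|\le2|v|$ contributes at most $C|v|^{q-1}$ to the integral, and the rest at most $C|v|\int_{2|v|}^\infty x^{q-3}dx\le C|v|^{q-1}$. Integrating in $v$ and using $\E\psi(\zeta)=0$ finishes the proof.
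\end{proof}

By homogeneity $V_n=t^2\sigma^2/\mu^2$, which proves \eqref{Vn}.

Let $\zeta_i,\Psi_i$ correspond to $\varepsilon_i$, and put $\xi_i=\psi(\zeta_i)$ and $F_i(b)=\psi(\zeta_i+b)-\psi(\zeta_i-b)$. We change variables by $(m,\beta)=(m_n,\beta^0)+t\theta$. Then $\mathcal G_n=q\pi_nt^qL(\theta)$, where
\[
L(\theta)=\frac1{qN}\sum_i\rho_\tau(\zeta_i-Z_i^\top\theta),\qquad
\nabla_jL(\theta)=-\frac1N\sum_i\psi(\zeta_i-Z_i^\top\theta)Z_{ij}.
\]
After division by $q\pi_nt^q$, a penalty $\lambda\|\beta_j\|$ becomes $\bar\lambda\|\beta_j^0/t+\theta_j\|$, with $\bar\lambda=\lambda/(q\pi_nt^{q-1})\asymp\lambda/\tau$. We write $\theta^o$, $\widetilde\theta^{(k)}$ and $\widehat\theta$ for the estimators in the new variables, and $L^{(i)}$ for $L$ without its $i$th term.

\begin{lemma}\label{L2}
Assume (A1), and either (A2) with $s^2\ell\ll N$ or (A3) with $s\ell\ll N$. There are a constant $\kappa>0$ and a radius $R$, with $R\asymp s^{-1/2}$ under (A2) and $R\asymp1$ under (A3), such that w.h.p.
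\begin{equation}\label{rsc}
L(\theta+\Delta)-L(\theta)-\nabla L(\theta)^\top\Delta\ge\kappa\|\Delta\|^2\quad\text{for all }\theta,\Delta\in\cC\text{ with }\|\theta\|,\|\Delta\|\le R.
\end{equation}
Under (A3), w.h.p.\ the same holds for all the $L^{(i)}$ simultaneously.
\end{lemma}

\begin{proof}
Let $I=\{i:\zeta_i\in J\}$ and let $\cC_1$ be the set of unit vectors of $\cC$. By convexity, each observation contributes a nonnegative term to the left side of \eqref{rsc}. By Lemma \ref{L1}(i), this term is at least $c(Z_i^\top\Delta)^2/N$ if $i\in I$ and $|Z_i^\top\theta|,|Z_i^\top\Delta|\le1/2$. Under either design assumption,
\begin{equation}\label{width}
\E\Big[\sup_{v\in\cC_1}\Big|\sum_{i\in I}e_iZ_i^\top v\Big|\ \Big|\ I\Big]\le7\sqrt s\;\E\Big[\max_j\Big\|\sum_{i\in I}e_iZ_{ij}\Big\|\ \Big|\ I\Big]\le C\sqrt{s\ell|I|}.
\end{equation}

Under (A2), $|Z_i^\top v|\le K:=C\sqrt s$ on $\cC_1$. Take $R=1/(2K)$ and apply \eqref{contr} to $\phi_i(x)=\ind_{i\in I}\min(x^2,K^2)$. By \eqref{width}, the sum $\sum_{i\in I}(Z_i^\top v)^2$ differs from its expectation by $O_\PP(s\sqrt{\ell N})=o_\PP(N)$, uniformly on $\cC_1$. This expectation is at least $cN$, and \eqref{rsc} follows.

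Under (A3), condition on the errors. W.h.p.\ $|I|\asymp N$. For unit $v$ we have $\E(Z_i^\top v)^2\ge c$ and $\E(Z_i^\top v)^4\le C$. The Paley--Zygmund and Markov inequalities give constants $c_1,c_2,K>0$ with
\[
\PP[|Z_i^\top v|\ge2c_1]\ge8c_2,\qquad \PP[|Z_i^\top v|>K/2]\le c_2 .
\]
Apply \eqref{contr} and \eqref{width} to a Lipschitz function lying between $\ind_{|x|\ge2c_1}$ and $\ind_{|x|\ge c_1}$, and to one lying between $\ind_{|x|>K}$ and $\ind_{|x|>K/2}$. Since $s\ell\ll N$, w.h.p.\ every $v\in\cC_1$ has at least $7c_2|I|$ indices $i\in I$ with $|Z_i^\top v|\ge c_1$, and at most $2c_2|I|$ with $|Z_i^\top v|>K$. Take $R=1/(2K)$. For $\theta,\Delta$ as in \eqref{rsc}, at least $3c_2|I|$ indices of $I$ then satisfy both $|Z_i^\top\Delta|\ge c_1\|\Delta\|$ and $|Z_i^\top\theta|,|Z_i^\top\Delta|\le1/2$. At least $2c_2|I|$ of them remain after removing one observation.
\end{proof}

\begin{lemma}\label{L3}
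Suppose that \eqref{rsc} holds. Let $\theta^*\in\cE$ with $\|\theta^*\|\le R$, and let $P(\theta)=\sum_{j\ge1}\bar\lambda_j\|\beta_j^0/t+\theta_j\|$ with $\bar\lambda_j\ge0$. In each of the following cases, $g<\kappa R$ implies $\|\check\theta-\theta^*\|\le g/\kappa$.

(i) $\check\theta$ minimizes $L+P$ on a subspace $\cV\subset\cE$ containing $\theta^*$, and
$g=\|\Pi_\cV\nabla L(\theta^*)\|+\sqrt s\max_{j\in\cA}\bar\lambda_j$, where $\Pi_\cV$ is the orthogonal projection on $\cV$.

(ii) $\check\theta$ minimizes $L+P$ on the whole space, $\bar\lambda_j=\bar\lambda\ind_{j\notin\cT}$ for a set $\cT$, and $\max_{j\ge0}\|\nabla_jL(\theta^*)\|\le\bar\lambda/2$ with $\bar\lambda>0$. Here $g=2\bar\lambda|\cD|^{1/2}$, where $\cD$ is a set of at most $2s$ groups which contains $\cT\triangle\cA$ and every $j\in\cS$ with $\nabla_jL(\theta^*)\ne0$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the point of the segment $[0,\check\theta-\theta^*]$ with norm $\min(R,\|\check\theta-\theta^*\|)$. By convexity, $(L+P)(\theta^*+\Delta)\le(L+P)(\theta^*)$. Therefore
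\begin{equation}\label{basic}
0\le L(\theta^*+\Delta)-L(\theta^*)-\nabla L(\theta^*)^\top\Delta\le-\nabla L(\theta^*)^\top\Delta+P(\theta^*)-P(\theta^*+\Delta).
\end{equation}
In case (i), $\Delta\in\cC$ and the right side is at most $g\|\Delta\|$. In case (ii), the groups of $\cS\setminus\cD$ contribute nothing to the right side, which is thus at most
\[
\frac{3\bar\lambda}2\sum_{j\in\cD}\|\Delta_j\|-\frac{\bar\lambda}2\sum_{j\notin\cS\cup\cD}\|\Delta_j\|\le g\|\Delta\| .
\]
The expression on the left is nonnegative by \eqref{basic}, and $|\cS\cup\cD|\le4s$. Hence $\sum_j\|\Delta_j\|\le(3\sqrt{2s}+2\sqrt s)\|\Delta\|$, and again $\Delta\in\cC$. In both cases \eqref{rsc} gives $\|\Delta\|\le g/\kappa<R$, so $\Delta=\check\theta-\theta^*$.
\end{proof}

We record two consequences. Put $G=\|\nabla_\cS L(0)\|+\max_i|\xi_i|\|Z_{i\cS}\|/N$. The $\xi_i$ are centred, so
\[
\E G^2\le4N^{-2}\sigma^2\sum_i\E\|Z_{i\cS}\|^2\le C\eta_n^2 .
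\]
Since $\eta_n\ll R$, Lemma \ref{L3}(i) with $\theta^*=0$ and $P=0$ shows that w.h.p.
\begin{equation}\label{rate}
\text{every minimizer of $L$ on a subspace of $\cE$ has norm at most }G/\kappa=O_\PP(\eta_n).
\end{equation}
Under (A3), the same bound holds simultaneously for all the $L^{(i)}$. Taking $\theta^*=\theta^o$ and $g=0$ shows that $\theta^o$ is unique w.h.p.

From now on, $\bar\lambda_j$ denotes the rescaled penalty levels of \eqref{est}, $P$ the corresponding penalty, and $\bar\lambda\asymp\widetilde\lambda_n/\tau$ the rescaled level of \eqref{pilot}. Suppose that $\min_{j\in\cA}\|\widetilde\beta_j\|\ge h_0/2$ w.h.p. Then \eqref{C0} gives $\sqrt s\max_{j\in\cA}\bar\lambda_j=o_\PP(N^{-1/2})$. By Lemma \ref{L3}(i) with $\theta^*=\theta^o$,
\begin{equation}\label{final}
\text{all minimizers $\check\theta$ of $L+P$ on $\cE$ satisfy }\|\check\theta-\theta^o\|=o_\PP(N^{-1/2}).
\end{equation}

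\subsection{Proofs of Section \ref{S3}}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
We begin with a uniform bound. Fix $B>0$ and let $\Theta_B=\{\theta\in\cE:\|\theta\|\le B\eta_n\}$. On $\Theta_B$ we have $\max_i|Z_i^\top\theta|\le b:=CBs/\sqrt N\to0$. Put $D_i(\theta)=\psi(\zeta_i-Z_i^\top\theta)-\xi_i$. As $\psi$ is increasing, $|D_i(\theta)|\le F_i(b)$.

The functions $(z,x)\mapsto\psi(x-z^\top\theta)-\psi(x)$, $\theta\in\Theta_B$, form a VC-subgraph class of index at most $Cs$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). By their Theorem 2.6.7, for every finite measure $Q$ and every envelope $F$, the class is covered by $(C/\epsilon)^{Cs}$ balls of $L_2(Q)$-radius $\epsilon\|F\|_{L_2(Q)}$, $0<\epsilon<1$. Let $Q$ put deterministic masses $w_i^2$ at the points $(Z_i,\zeta_i)$. The class contains $0$. Symmetrization, Dudley's entropy bound and Lemma \ref{L1}(iii) give
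\begin{equation}\label{vc}
\E\sup_{\Theta_B}\Big|\sum_iw_i\big(D_i(\theta)-\E D_i(\theta)\big)\Big|\le C\sqrt s\;\E\Big(\sum_iw_i^2F_i(b)^2\Big)^{1/2}\le Cb^\nu\Big(s\pi_n\sum_iw_i^2\Big)^{1/2}.
\end{equation}
The same bound holds for $|D_i|$, since absolute values do not increase covering numbers.

\emph{(i)} By symmetrization, and conditioning on the errors,
\begin{equation}\label{score}
\E\max_{j\ge0}\|\nabla_jL(0)\|\le CN^{-1}\sqrt\ell\;\E\Big(\sum_i\xi_i^2\Big)^{1/2}\le C\sqrt{\ell/N}.
\end{equation}
By \eqref{C1}, $\sqrt{\ell/N}\ll\bar\lambda$ and $\bar\lambda\sqrt s\ll R$. Lemma \ref{L3}(ii) thus applies w.h.p., with $\theta^*=0$, $\cT=\emptyset$ and $\cD=\cS$. It gives $\|\widetilde\beta-\beta^0\|\le Ct\bar\lambda\sqrt s\le a_n$. Hence \eqref{final} holds and, w.h.p.,
\begin{equation}\label{null}
\min_{j\notin\cS}\bar\lambda_j\ge c\lambda_na_n^{-\gamma}/\tau\gg\sqrt{(s+\ell)/N}.
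\end{equation}

The sign of $D_i(\theta)$ is determined by $Z_i^\top\theta$. So Lemma \ref{L1} gives $\E|D_i(\theta)|=|\E D_i(\theta)|\le C\pi_n|Z_i^\top\theta|$. Together with (A2) and \eqref{vc} for $w_i=1$, this yields $\sup_{\Theta_B}N^{-1}\sum_i|D_i(\theta)|=O_\PP(\eta_n)$.

Let $\check\theta$ minimize $L+P$ on $\cE$. By \eqref{rate} and \eqref{final}, $\|\check\theta\|=O_\PP(\eta_n)$. Since $B$ is arbitrary and the design is bounded, \eqref{score} gives
\begin{equation}\label{grad}
\max_j\|\nabla_jL(\check\theta)\|=O_\PP\big(\sqrt{(s+\ell)/N}\big).
\end{equation}
The convexity of $L$ and the optimality of $\check\theta$ on $\cE$ imply, for every $\theta$,
\[
(L+P)(\theta)\ge(L+P)(\check\theta)+\sum_{j\notin\cS}\big(\bar\lambda_j-\|\nabla_jL(\check\theta)\|\big)\|\theta_j\| .
\]
By \eqref{null} and \eqref{grad}, w.h.p.\ all the coefficients in this sum are positive. Then $\widehat\theta\in\cE$, and \eqref{final} applies to $\widehat\theta$. Finally, $\|\widehat\beta-\beta^0\|=O_\PP(t\eta_n)=o_\PP(h_0)$ by \eqref{C1}, so w.h.p.\ no relevant group is estimated by zero.

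\emph{(ii)} By (i), it suffices to treat $\theta^o$. Let $w_i=u^\top\Upsilon_n^{-1}Z_{i\cS}\,(n\,u^\top\Upsilon_n^{-1}u)^{-1/2}$. Then $\sum_iw_i^2=1$ and $\max_iw_i^2\le Cs/n$. The equation $\nabla_\cS L(\theta^o)=0$ gives
\[
\mu\sqrt n\,(u^\top\Upsilon_n^{-1}u)^{-1/2}u^\top\theta^o_\cS=\sum_iw_i\xi_i+\sum_iw_i\big(D_i(\theta^o)+\mu Z_i^\top\theta^o\big).
\]
For $\theta\in\Theta_B$, Lemma \ref{L1}(iii) and the Cauchy--Schwarz inequality give
\[
\Big|\sum_iw_i\big(\E D_i(\theta)+\mu Z_i^\top\theta\big)\Big|\le C\pi_nb^\nu\sqrt n\,\|\theta\|\le CBb^\nu\sqrt{s\pi_n}.
\]
By assumption $sb^{2\nu}\to0$. With \eqref{vc} and \eqref{rate}, the second sum above is therefore $o_\PP(\sqrt{\pi_n})=o_\PP(\sigma)$. Since $\sigma/\max_i|w_i|\ge c\sqrt{N/s}\to\infty$, Lemma \ref{L1}(ii) gives the Lindeberg condition, and $\sigma^{-1}\sum_iw_i\xi_i\law\mathcal N(0,1)$. We conclude with $V_n=t^2\sigma^2/\mu^2$.
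\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
\emph{(i)} We first prove that
\begin{equation}\label{sup}
\max_{j\in\cA}\|\theta_j^o\|+\max_{j\ge0}\|\nabla_jL(\theta^o)\|=O_\PP\big(\sqrt{\ell/N}\big).
\end{equation}
For $1\le j\le p$, let $\cV_j=\{\theta\in\cE:\theta_j=0\}$. Let $\theta^{[j]}$ and $\theta^{[j,i]}$ be the minimizers of smallest norm of $L$ and $L^{(i)}$ on $\cV_j$. The vector $\theta^{[j,i]}$ is independent of $Z_i$. A union bound and \eqref{rate} thus give
\[
\max_{i,j}|Z_i^\top\theta^{[j,i]}|=O_\PP(\eta_n\sqrt\ell)=o_\PP(1).
\]
Put $y_{ij}=\zeta_i-Z_i^\top\theta^{[j]}$ and $y'_{ij}=\zeta_i-Z_i^\top\theta^{[j,i]}$. The monotonicity of $\nabla L^{(i)}$ and the two optimality conditions yield
\[
0\le\big(\nabla L^{(i)}(\theta^{[j]})-\nabla L^{(i)}(\theta^{[j,i]})\big)^\top(\theta^{[j]}-\theta^{[j,i]})=N^{-1}\psi(y_{ij})(y'_{ij}-y_{ij}).
\]
So $y_{ij}$ lies between $0$ and $y_{ij}'$. Hence w.h.p.\ $|\psi(y_{ij})|\le\Psi_i$ for all $i,j$, and $\max_j\sum_i\psi(y_{ij})^2=O_\PP(N)$ by Lemma \ref{L1}(ii).

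Optimality on $\cV_j$ gives $\sum_i\psi(y_{ij})X_{i,\cA\setminus\{j\}}=0$. Consequently
\[
\nabla_jL(\theta^{[j]})=-N^{-1}\sum_i\psi(y_{ij})W_{ij}.
\]
Given the errors and $(X_{i,\cA\setminus\{j\}})_{i\le n}$, the $y_{ij}$ are fixed and the $W_{ij}$ are independent and sub-Gaussian. By a union bound, w.h.p.\ $\|\nabla_jL(\theta^{[j]})\|\le CN^{-1}(\ell\sum_i\psi(y_{ij})^2)^{1/2}$ for all $j$. Thus $\max_j\|\nabla_jL(\theta^{[j]})\|=O_\PP(\sqrt{\ell/N})$.

For $j\notin\cA$ we have $\cV_j=\cE$, so $\theta^{[j]}=\theta^o$ w.h.p. Also $\nabla_\cS L(\theta^o)=0$. For $j\in\cA$, the vector $\Pi_\cE\nabla L(\theta^{[j]})$ is supported by the group $j$. Lemma \ref{L3}(i) with $\theta^*=\theta^{[j]}$ and zero penalty then gives
\[
\|\theta_j^o\|\le\|\theta^o-\theta^{[j]}\|\le\|\nabla_jL(\theta^{[j]})\|/\kappa .
\]
This proves \eqref{sup}.

By \eqref{sup}, \eqref{rate} and \eqref{C2}, w.h.p.\ \eqref{rsc} holds together with
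\[
\|\theta^o\|\le R,\qquad \max_j\|\nabla_jL(\theta^o)\|\le\bar\lambda/2,\qquad 2\bar\lambda\sqrt s<\kappa R,\qquad \max_j\|\beta_j^o-\beta^0_j\|\le a_n .
\]
We work on this event. Let $\cD_k=\cT_k\triangle\cA$, so that $|\cD_0|=s$. If $|\cD_{k-1}|\le s$, Lemma \ref{L3}(ii) gives
\begin{equation}\label{iter}
\|\widetilde\beta^{(k)}-\beta^o\|\le t\|\widetilde\theta^{(k)}-\theta^o\|\le2t\bar\lambda\,|\cD_{k-1}|^{1/2}/\kappa .
\end{equation}
We have $\beta_j^o=0$ outside $\cA$, and $\|\beta_j^o\|\ge h_0-a_n\ge3a_n$ on $\cA$. So every $j\in\cD_k$ satisfies $\|\widetilde\beta_j^{(k)}-\beta_j^o\|\ge a_n$. For large $n$, \eqref{iter} and \eqref{C2} then give
\[
|\cD_k|\le\Big(\frac{2t\bar\lambda}{\kappa a_n}\Big)^2|\cD_{k-1}|\le\frac12|\cD_{k-1}| .
\]
By induction $\cD_{k_n-1}=\emptyset$, because $k_n-1>\log_2s$. Then $\widetilde\beta=\beta^o$ by \eqref{iter}. The weights outside $\cA$ are infinite, so $\widehat\theta\in\cE$. Moreover $\min_{j\in\cA}\|\widetilde\beta_j\|\ge3h_0/4$, so \eqref{final} applies. As $tN^{-1/2}\ll h_0$, part (i) follows.

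\emph{(ii)} It suffices to treat $\theta^o$. We keep only the coordinates in $\cS$ and drop this subscript. Let $\Upsilon=\E Z_iZ_i^\top=\mathrm{diag}(1,\Sigma_\cA)$ and $\bar\mu=\mu/\pi_n\asymp1$. The quadratic function
\[
\Lambda(\theta)=\nabla L(0)^\top\theta+\frac{\bar\mu}2\theta^\top\Upsilon\theta\qquad\text{is minimal at}\qquad
\theta^{\rm lin}=\frac{\Upsilon^{-1}}{\bar\mu N}\sum_i\xi_iZ_i,
\]
and $\|\theta^{\rm lin}\|=O_\PP(\eta_n)$. The first two steps show that
\begin{equation}\label{lin}
\|\theta^o-\theta^{\rm lin}\|=o_\PP(\eta_n).
\end{equation}

\emph{Step 1: a truncated criterion.} Choose $b\to0$ with $b\gg\eta_n\sqrt\ell$. Let $[v]_b$ be the projection of $v$ on $[-b,b]$, and define
\[
\phi_i(v)=\int_0^{[v]_b}\big(\xi_i-\psi(\zeta_i-x)\big)dx,\qquad
L_b(\theta)=\nabla L(0)^\top\theta+\frac1N\sum_i\phi_i(Z_i^\top\theta).
\]
Since $\psi$ is increasing, $L_b(\theta)\le L(\theta)-L(0)$, with equality if $\max_i|Z_i^\top\theta|\le b$. The function $\phi_i$ is $F_i(b)$-Lipschitz. By \eqref{contr} and Lemma \ref{L1}(iii), the expected supremum of the centred version of $N^{-1}\sum_i\phi_i(Z_i^\top\theta)$ on $\|\theta\|\le B\eta_n$ is at most
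\[
4B\eta_nN^{-1}\big(n\,\E F_1(b)^2\,\E\|Z_1\|^2\big)^{1/2}\le CBb^\nu\eta_n^2 .
\]
The same lemma gives $\E\phi_i(v)=\mu[v]_b^2/2+O(\pi_nb^\nu v^2)$. On this ball we also have
\[
0\le\E\big((Z_i^\top\theta)^2-[Z_i^\top\theta]_b^2\big)\le C\|\theta\|^4/b^2=o(\eta_n^2).
\]
Hence, for every fixed $B$,
\begin{equation}\label{quad}
\sup_{\|\theta\|\le B\eta_n}|L_b(\theta)-\Lambda(\theta)|=o_\PP(\eta_n^2).
\end{equation}

\emph{Step 2: a point where the truncation is inactive.} Let $H_i=\{|\xi_i|\|Z_i\|^2>\sqrt{sN\ell}\}$. Define $\theta^*$ like $\theta^{\rm lin}$, omitting the terms for which $H_i$ occurs. Since $\E\|Z_i\|^4\le Cs^2$, the mean of $N^{-1}\sum_i\xi_iZ_i\ind_{H_i}$ has norm at most
\[
\frac{n}{N\sqrt{sN\ell}}\sup_{\|v\|=1}\E\big[\xi_1^2\|Z_1\|^2|v^\top Z_1|\big]\le\frac{C\eta_n}{\sqrt\ell}=o(\eta_n).
\]
On $H_i$, either $|\xi_i|>M$ or $\|Z_i\|^2>\sqrt{sN\ell}/M$. The total variance of the same vector is thus at most
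\[
\frac n{N^2}\E\big[\xi_1^2\|Z_1\|^2\ind_{H_1}\big]\le C\eta_n^2\Big(\pi_n^{-1}\E[\xi_1^2\ind_{|\xi_1|>M}]+\frac{M\eta_n}{\sqrt\ell}\Big)
\]
for every $M$. By Lemma \ref{L1}(ii), this variance is $o(\eta_n^2)$. So $\|\theta^*-\theta^{\rm lin}\|=o_\PP(\eta_n)$.

Without its $i$th term, $\theta^*$ is independent of $Z_i$ and has norm at most $\|\theta^*\|+CG$. The $i$th term contributes at most $C\eta_n\sqrt\ell$ to $|Z_i^\top\theta^*|$, by the definition of $H_i$. A union bound gives $\max_i|Z_i^\top\theta^*|=O_\PP(\eta_n\sqrt\ell)=o_\PP(b)$. Therefore, w.h.p.,
\[
L_b(\theta^o)\le L(\theta^o)-L(0)\le L(\theta^*)-L(0)=L_b(\theta^*).
\]
With \eqref{rate} and \eqref{quad}, we get $\Lambda(\theta^o)\le\Lambda(\theta^*)+o_\PP(\eta_n^2)=\Lambda(\theta^{\rm lin})+o_\PP(\eta_n^2)$. This proves \eqref{lin}.

\emph{Step 3: the remainder in a given direction.} Put $\Delta=\Sigma_\cA^{1/2}(\theta^o-\theta^{\rm lin})_\cA$ if the $Z_i$ span $\R^{r^0+1}$, and $\Delta=0$ otherwise. The first case occurs w.h.p.\ by \eqref{rsc}, and $\theta^o$ is then unique by strict convexity. If all the vectors $\Sigma_\cA^{-1/2}X_{i\cA}$ are multiplied by one signed permutation matrix, $\Delta$ is multiplied by the same matrix. By (A4), the law of $\Delta$ is invariant under these matrices. So $\E[\Delta\Delta^\top\|\Delta\|^{-2}\ind_{\Delta\ne0}]$ is a multiple of the identity, with trace at most one. As $r^0\ge s$, Markov's inequality and \eqref{lin} give
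\[
u^\top(\theta^o-\theta^{\rm lin})_\cA=O_\PP(s^{-1/2})\,\|\Delta\|=o_\PP(N^{-1/2}).
\]
Finally, $u^\top\theta_\cA^{\rm lin}=(n\mu)^{-1}\sum_i\xi_iU_i$, where $U_i=u^\top\Sigma_\cA^{-1}X_{i\cA}$ is independent of $\xi_i$. We have $\E U_i^2=u^\top\Sigma_\cA^{-1}u\asymp1$ and $\E U_i^4\le C$. For all $\epsilon,M>0$,
\[
\pi_n^{-1}\E\big[\xi_1^2U_1^2\ind_{|\xi_1U_1|>\epsilon\sqrt N}\big]\le C\pi_n^{-1}\E[\xi_1^2\ind_{|\xi_1|>M}]+\frac{CM^2}{\epsilon^2N}.
\]
The Lindeberg condition follows from Lemma \ref{L1}(ii), and we conclude with $V_n=t^2\sigma^2/\mu^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{R3}}]
Take $x_*=0$ and let $\varepsilon_i'$ be the truncated errors. Since $n\PP[\varepsilon^{w(q-1)}>n]\to0$, w.h.p.\ $\varepsilon_i'=\varepsilon_i$ for all $i$. We have $\E(\varepsilon')^{q-1}\to\E\varepsilon^{q-1}$. By dominated convergence, $\E(\varepsilon')^{2q-2}=o(n^{2/w-1})$, and so $\pi_n\E(\varepsilon')^{2q-2}\to0$. The proof of Lemma \ref{L1} therefore applies to $\varepsilon'$. The other proofs use the law of the errors only through that lemma and the centring $\E\xi_i=0$.
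\end{proof}

\subsection{Proofs of Section \ref{S4}}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Here $N=M_ns\ell$ and $t_n=(N/n)^{1/\alpha}$. The slowly diverging factor in \eqref{choice} is chosen separately from the one in $\tau$; we take it equal to $M_n^{1/4}$. Let $M_n\to\infty$ so slowly that $N\ll n$ and $M_n^{1/\alpha}h_n^*\ll h_0$. Then $\tau\to0$ and
\[
\sqrt{\ell/N}=M_n^{-1/2}s^{-1/2},\qquad \widetilde\lambda_n/\tau=M_n^{-1/4}s^{-1/2},\qquad t_n\widetilde\lambda_n/\tau=M_n^{1/\alpha-1/4}h_n^*\ll a_n .
\]
Also $\lambda_na_n^{-\gamma}=\tau$ and $\lambda_n(h_0/2)^{-\gamma}=\tau/n$. Hence \eqref{C0} and \eqref{C2} hold. If $s$ is bounded, then \eqref{C1}, $s^2\ell\ll N$ and $s^{1+2\nu}\ll N^\nu$ hold too. The result follows from Theorems \ref{T1} and \ref{T2} and from \eqref{Vn}.
\end{proof}

The Kullback--Leibler divergence between two translates of $f$ can be infinite. We compare all the translates with one auxiliary density instead.

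\begin{lemma}\label{L4}
Under (A5), for every $\delta>0$ there is a density $Q_\delta$ such that
\[
\KL\big(f(\cdot-v),Q_\delta\big)\le C\delta^\alpha(1+|v|/\delta)^3\qquad\text{for all }v\in\R .
\]
\end{lemma}

\begin{proof}
Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We use the following inequality (Massart, 2007, Lemma 7.23): if $g,g'$ are densities with $g\le Kg'$, then
\begin{equation}\label{BM}
\KL(g,g')\le(2+\log K)H^2(g,g').
\end{equation}
Let $A_\epsilon$ be the operator which averages a function on each cell of the grid $\epsilon\mathbb Z$. Define
\[
Q_\delta=\frac13\sum_{l\in\mathbb Z}2^{-|l|}A_\delta f(\cdot-l\delta),\qquad g=f(\cdot-v),\qquad g_k=A_{2^{-k}\delta}\,g .
\]
By the convexity of $x\mapsto(\sqrt a-\sqrt x)^2$ and (A5),
\[
H^2(g,A_\epsilon g)\le\epsilon^{-1}\int_{-\epsilon}^\epsilon H^2\big(g,g(\cdot+x)\big)dx\le C\epsilon^\alpha .
\]
Since $g_{k+1}\le2g_k$, inequality \eqref{BM} and the triangle inequality for $H$ give $\KL(g_{k+1},g_k)\le C(2^{-k}\delta)^\alpha$. The grids are nested and $Q_\delta$ is constant on the coarsest cells, so
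\[
\KL(g_k,Q_\delta)=\sum_{l<k}\KL(g_{l+1},g_l)+\KL(g_0,Q_\delta).
\]
As $g_k\to g$ in $L_1$, lower semicontinuity yields $\KL(g,Q_\delta)\le C\delta^\alpha+\KL(g_0,Q_\delta)$.

Let $l_0=\lfloor v/\delta\rfloor$. Then
\[
g_0\le A_\delta f(\cdot-l_0\delta)+A_\delta f(\cdot-(l_0+1)\delta)\le3\cdot2^{|l_0|+1}Q_\delta .
\]
Moreover $H^2$ is convex and does not increase under averaging, so
\[
H^2(g_0,Q_\delta)\le C\sum_l2^{-|l|}|v-l\delta|^\alpha\le C(\delta+|v|)^\alpha .
\]
By \eqref{BM}, $\KL(g_0,Q_\delta)\le C\delta^\alpha(1+|v|/\delta)^{1+\alpha}$. Since $\alpha<2$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
We put a prior on $\beta^0$, independent of the design and of the errors. In (i), $\cA$ is uniform among the sets of size $s$. In (ii), $\cA=\{1,\dots,s\}$. For $j\in\cA$, let $\beta_j^0=(e_jh,0,\dots,0)$, with independent random signs $e_j$.

Put $\delta=h\sqrt s$. By the Khintchine and Jensen inequalities, $\E|X_i^\top\beta^0|^3\le C\delta^3$. Let $\mathcal I$ be the mutual information between $\beta^0$ and the data. It equals the mutual information between $\beta^0$ and $(Y_i)_{i\le n}$ given the design. This is at most the mean divergence from any fixed law, in particular from $Q_\delta^{\otimes n}$. By Lemma \ref{L4},
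\[
\mathcal I\le\sum_{i=1}^n\E\,\KL\big(f(\cdot-X_i^\top\beta^0),Q_\delta\big)\le Cn(h\sqrt s)^\alpha .
\]

\emph{(i)} By Fano's inequality, the prior average of $\PP[\check\cA=\cA]$ is at most $(\mathcal I+\log2)/\log\binom ps$. This tends to zero, because $\mathcal I\ll s\log(p/s)$ and $\log\binom ps\ge\max(s\log(p/s),\log p)$.

\emph{(ii)} Here $\mathcal I\ll s$. The signs are independent, so the sum of their individual mutual informations with the data is at most $\mathcal I$. For some $j=j_n$, the mutual information between $e_j$ and the data thus tends to zero. By Pinsker's inequality, no rule finds $e_j$ with probability larger than $1/2+o(1)$. But when $\|\check\beta_j-\beta_j^0\|<h$, the first coordinate of $\check\beta_j$ has the sign $e_j$. This proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} Alcaraz, A., Ciuperca, G. (2022). Automatic selection by penalized asymmetric $L_q$-norm in an high-dimensional model with grouped variables. arXiv:2203.06067.
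\bibitem{AMO} Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference. arXiv:2611.37812.
\bibitem{Ch} Chernozhukov, V. (2005). Extremal quantile regression. \emph{Ann. Statist.} 33.
\bibitem{Ci} Ciuperca, G. (2021). Variable selection in high-dimensional linear model with possibly asymmetric errors. \emph{Comput. Statist. Data Anal.} 155.
\bibitem{DPS} Daouia, A., Padoan, S.A., Stupfler, G. (2022). Extreme expectile estimation for short-tailed data, with an application to market risk assessment. arXiv:2210.02056.
\bibitem{EK} El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110.
\bibitem{F} Fan, J., Liu, H., Sun, Q., Zhang, T. (2018). I-LAMM for sparse learning. \emph{Ann. Statist.} 46.
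\bibitem{GZ} Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. \emph{Ann. Statist.} 44.
\bibitem{Hu} Hu, J., Chen, Y., Zhang, W., Guo, X. (2021). Penalized high-dimensional M-quantile regression: from $L^1$ to $L^p$ optimization. \emph{Canad. J. Statist.} 49.
\bibitem{KXZ} Kao, Y.-C., Xu, M., Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{Conference on Learning Theory}.
\bibitem{LT} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{Li} Liao, L., Park, C., Choi, H. (2019). Penalized expectile regression: an alternative to penalized quantile regression. \emph{Ann. Inst. Statist. Math.} 71.
\bibitem{Man} Man, R., Tan, K.M., Wang, Z., Zhou, W.-X. (2024). Retire: robust expectile regression in high dimensions. \emph{J. Econometrics} 239.
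\bibitem{Mas} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem{Me} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.
\bibitem{O} Ouhourane, M., Oualkacha, K., Yang, A.Y. (2024). Group penalized expectile regression. \emph{Stat. Methods Appl.} 33.
\bibitem{Sm} Smith, R.L. (1994). Nonregular regression. \emph{Biometrika} 81.
\bibitem{TWL} Tang, Y., Wang, H.J., Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.
\bibitem{VW} van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{Wa} Wainwright, M.J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.
\bibitem{WL} Wang, H., Leng, C. (2008). A note on adaptive group lasso. \emph{Comput. Statist. Data Anal.} 52.
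\bibitem{WH} Wei, F., Huang, J. (2010). Consistent group selection in high-dimensional linear regression. \emph{Bernoulli} 16.
\bibitem{YB} Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\bibitem{YN} Yi, Y., Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli} 30. arXiv:2108.07630.
\bibitem{Zh} Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.
\bibitem{Zo} Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\end{thebibliography}
\end{document}
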